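\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sphere}{\widehat{\CC}}
\newcommand{\sys}{\mathscr{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf\Large The Network Sizes That Admit Synchronization by Matrix-Weighted Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
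\maketitle

\begin{abstract}
We ask for which $N$ a collection of $N$ identical linear time-invariant systems can be synchronized by static diffusive output coupling, when each directed link carries its own unconstrained real gain matrix. We determine all the sets of network sizes that can occur. The admissible values of $N-1$ form either the empty set or an additive semigroup with greatest common divisor one or two. When the set is nonempty, an orientability condition on the transfer matrix decides between the two divisors. Conversely, every such semigroup arises from a system with one input and two outputs, of order at most $6g+24$, where $g$ is the number of generators. As a by-product, every compact set that is symmetric about the real axis and has connected complement is approximated by synchronization regions of single-input single-output systems. Explicit third order examples are given.
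\end{abstract}

\section{Introduction}

Whether identical systems can be synchronized without dynamic controllers depends on how many of them there are. This paper describes all the forms that this dependence can take.

Consider $N\ge2$ copies of a real linear time-invariant (LTI) system $\sys=(A,B,C)$,
\begin{equation}\label{eq:sys}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
with $n$ states, $m$ inputs and $q$ outputs. The general linear static diffusive coupling is
\begin{equation}\label{eq:coupling}
u_i=\sum_{j\ne i}K_{ij}(y_j-y_i),\qquad K_{ij}\in\RR^{m\times q}.
\end{equation}
No sign, symmetry or sparsity constraint is placed on the gains. The collection is \emph{synchronizable} if the gains can be chosen so that $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. Our question is the following: \emph{which sets of integers are the set of synchronizable sizes $N$ of some system $\sys$?}

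Xia and Scardovi \cite{xs} studied the case of a common gain, $K_{ij}=\sigma_{ij}K$ with real weights $\sigma_{ij}$. Their results leave three possibilities: no size works, exactly the odd sizes work, or all sizes work. A related parity effect was found by Hara, Kanno and Tanaka \cite{hara}, who reduced the cooperative stabilization of identical agents to stabilization by a complex gain. For single-input single-output (SISO) systems a common gain is no restriction. For multivariable systems, matrix weights as in \eqref{eq:coupling} have been used to obtain sufficient conditions for synchronization \cite{tuna}, but the network no longer splits along the eigenvalues of one Laplacian as in \cite{fax,xs}. We know of no earlier example in which synchronizability by unconstrained static coupling depends on $N$ other than through its parity.

We show that, for the coupling \eqref{eq:coupling}, the admissible values of $N-1$ obey two laws and no others. First, they are closed under addition. Second, if there are any, their greatest common divisor is one or two. In particular, if one size is synchronizable, then so is every sufficiently large odd size. In that case the even sizes are governed by a topological condition that we call orientability. If it holds, all large sizes work, and if it fails, no even size works. Every set allowed by the two laws occurs for a system with one input and two outputs. Thus a second output, transmitted over its own graph, replaces the three possibilities of \cite{xs} by infinitely many. For instance, we give a third order system that can be synchronized for every $N$ except $2,3,5$ and $8$.

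The proofs draw on several earlier ideas. For the second law we use stabilized groups of systems as the components of a stable controller for one more system. This leads to the strong stabilization problem of Youla, Bongiorno and Lu \cite{ybl}, with the controller confined to a given algebra, and we adapt the classical solution by logarithms \cite{vid}. For the converse we construct SISO systems with approximately prescribed synchronization regions. Disconnected regions were constructed by Duan, Chen and Huang \cite{duan}. Combining stability constraints by frequency separation appears in recent hardness proofs for static output feedback \cite{barkai,liu,lofberg}, and \cite{barkai} also rounds narrow gain intervals to a subset sum. Those reductions use a growing number of outputs, whereas we must work with two. Finally, we use Wang's device of linearizing the pole placement map at a degenerate compensator \cite{wang,rsw}.

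Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:sizes} states the classification and proves the two laws. Section~\ref{sec:single} constructs the systems that realize all admissible sets and gives examples. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The Riemann sphere is $\sphere=\CC\cup\{\infty\}$. The open right half-plane is $\CC_{>0}$, and $\HH$ is its closure in $\sphere$. Complex conjugation of numbers and sets is denoted by $*$, and a set $Z$ is \emph{symmetric} if $Z^*=Z$. A matrix or polynomial is \emph{Hurwitz} if its eigenvalues or roots have negative real parts. The adjugate of a square matrix $M$ is $\adj M$. The transfer matrix of $\sys$ is $G(s)=C(sI-A)^{-1}B$.

\subsection{Semigroups}

By a \emph{semigroup} we mean a nonempty set of positive integers that is closed under addition. Every semigroup is finitely generated and contains all sufficiently large multiples of its greatest common divisor (gcd) \cite{rgs}. Those with gcd one are, after adjoining $0$, the \emph{numerical semigroups}.

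\subsection{Coprime factorizations}\label{sec:coprime}

Let $\cH$ be the ring of real rational functions without poles in $\HH$. We use two standard facts \cite{vid}. First, $G=YU^{-1}$ for matrices $U\in\cH^{m\times m}$ and $Y\in\cH^{q\times m}$ such that
\[
\Psi(s)=\begin{bmatrix}U(s)\\Y(s)\end{bmatrix}
\]
has rank $m$ at every $s\in\HH$. Second, let $\sys$ be stabilizable and detectable, and let $Q\in\cH^{m\times q}$ be constant or realized with a Hurwitz state matrix. Then the feedback $u=-Qy$ gives a Hurwitz closed-loop state matrix if and only if
\begin{equation}\label{eq:unit}
\det\bigl(U(s)+Q(s)Y(s)\bigr)\ne0\qquad\text{for all }s\in\HH .
\end{equation}

For $s\in\HH$, let $\nu(s)\subset\CC^{m+q}$ be the column space of $\Psi(s)$. Away from the poles of $G$ it is the graph of $G(s)$. The map $\nu$ is the restriction to $\HH$ of the Hermann--Martin map of $G$ \cite{mh}.

\section{Synchronizable sizes and orientability}\label{sec:sizes}

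It is convenient to index networks by $r=N-1$.

\begin{definition}
The \emph{size set} $\Lambda(\sys)$ is the set of integers $r\ge1$ such that $r+1$ copies of $\sys$ are synchronizable by a coupling \eqref{eq:coupling}.
\end{definition}

The usual passage to relative coordinates gives the first law.

\begin{lemma}\label{lem:reduce}
We have $r\in\Lambda(\sys)$ if and only if
\[
A_F:=I_r\otimes A-(I_r\otimes B)F(I_r\otimes C)
\]
is Hurwitz for some $F\in\RR^{rm\times rq}$. If $\Lambda(\sys)\ne\emptyset$, then $\Lambda(\sys)$ is a semigroup and $\sys$ is stabilizable and detectable.
\end{lemma}

\begin{proof}
Put $e_i=x_i-x_N$ for $i\le r$. Under \eqref{eq:coupling}, each $u_i-u_N$ is a linear function of $Ce_1,\dots,Ce_r$, so $\dot e=A_Fe$ for some $F$. Every block matrix $F=(F_{ij})$ arises in this way: take $K_{Nj}=0$, $K_{ij}=-F_{ij}$ for distinct $i,j\le r$, and $K_{iN}=\sum_jF_{ij}$. Block diagonal matrices $F$ give closure under addition. An uncontrollable or unobservable eigenvalue of $A$ is an eigenvalue of every $A_F$.
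\end{proof}

Hence $\Lambda(\sys)$ is also the set of $r$ for which $r$ copies of $\sys$ can be jointly stabilized by static output feedback. We can now state the main result.

\begin{theorem}\label{thm:main}
A set $\Lambda$ of positive integers is the size set of some LTI system if and only if it is empty or is a semigroup with $\gcd\Lambda\in\{1,2\}$. If such a semigroup has $g$ generators, the system can be chosen minimal, with one input, two outputs and order at most $6g+24$.
\end{theorem}

The rest of this section proves necessity, in a sharper form that identifies the gcd. The proof of Theorem~\ref{thm:main} is completed in Section~\ref{sec:realize}.

\begin{definition}[Orientability]
Let $X$ be the set of $m$-dimensional subspaces of $\RR^{m+q}$ whose complexification is $\nu(s)$ for some $s\in\HH$. The system $\sys$ is \emph{orientable} if each $\xi\in X$ can be given an orientation that depends continuously on $\xi$.
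\end{definition}

Here $X$ carries the topology of the real Grassmannian. We call $\nu(s)$ \emph{real} if $\nu(s)^*=\nu(s)$. This holds for real $s$, and it may also hold for nonreal $s$.

\begin{theorem}\label{thm:parity}
Suppose that $\Lambda(\sys)\ne\emptyset$.
\begin{enumerate}
\item[i)] If $\sys$ is orientable, then $\gcd\Lambda(\sys)=1$. Every sufficiently large collection is synchronizable.
\item[ii)] If $\sys$ is not orientable, then $\gcd\Lambda(\sys)=2$. Every sufficiently large collection of odd size $N$ is synchronizable, and no collection of even size is.
\end{enumerate}
\end{theorem}

If $G=0$, the hypothesis forces $A$ to be Hurwitz, $X$ is a point, and there is nothing to prove. We therefore assume $G\ne0$. Fix $r\in\Lambda(\sys)$ and $F$ such that $A_F$ is Hurwitz. The stable system $(A_F,I_r\otimes B,I_r\otimes C)$ has transfer matrix
\begin{equation}\label{eq:T}
T=(I_r\otimes Y)\bigl(I_r\otimes U+F(I_r\otimes Y)\bigr)^{-1},
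\end{equation}
where the inverse exists throughout $\HH$ by \eqref{eq:unit}. Let $\cR\subset\cH$ be the real algebra generated by $1$ and the entries of $T$. By L\"uroth's theorem, its field of fractions is $\RR(w)$ for some nonconstant $w\in\RR(s)$.

Since $I_r\otimes G=T(I-FT)^{-1}$, we have $G=G_0(w)$ for a real rational matrix $G_0$. The graph of $G_0$ extends to a continuous map from $\sphere$ to the complex Grassmannian that commutes with conjugation, and $\nu$ is its composition with $w$. Consequently, for $s\in\HH$,
\begin{equation}\label{eq:real}
w(s)\in\RR\cup\{\infty\}\quad\Longrightarrow\quad\nu(s)\text{ is real}.
\end{equation}

Our aim is to satisfy \eqref{eq:unit} with $Q\in\cR^{m\times q}$. Three lemmas are needed.

\begin{lemma}\label{lem:linalg}
Over $\RR$ or $\CC$, let $\left[\begin{smallmatrix}U_0\\Y_0\end{smallmatrix}\right]$ be a constant $(m+q)\times m$ matrix of rank $m$, and let $j=\rank Y_0$. There are invertible $J_1,J_2$ and an affine surjection $\phi$ from the $m\times q$ matrices onto the $j\times j$ matrices such that
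\[
J_1(U_0+KY_0)J_2=\begin{bmatrix}I_{m-j}&\star\\0&\phi(K)\end{bmatrix}\qquad\text{for all }K.
\]
\end{lemma}

\begin{proof}
Choose $J_2$ with $Y_0J_2=[0,\ Y_2]$, where $Y_2$ has $j$ independent columns, and write $U_0J_2=[U_1,\ U_2]$ accordingly. The columns of $U_1$ are independent, so some $J_1$ maps them to the first $m-j$ unit vectors. The map $K\mapsto J_1(U_2+KY_2)$ is onto the $m\times j$ matrices. Let $\phi(K)$ consist of its last $j$ rows.
\end{proof}

The next lemma is where orientability is used.

\begin{lemma}\label{lem:sign}
If $\sys$ is orientable, there is $Q_0\in\cR^{m\times q}$ such that $\det(U+Q_0Y)$ does not vanish at any $s\in\HH$ for which $\nu(s)$ is real.
\end{lemma}

\begin{proof}
If $\nu(s)$ is real and $s$ is not a pole, then $G(s)$ is real. Since $G$ is nonconstant, the set of $s\in\HH$ with $\nu(s)$ real has empty interior. It is also compact and semialgebraic. Hence $X$ is a compact semialgebraic set of dimension at most one, and it can be triangulated as a finite graph \cite{bcr}.

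Reversing all orientations if necessary, assume that $\xi_\infty=\RR^m\times\{0\}$, which corresponds to $s=\infty$, has its standard orientation. For $\xi\in X$ take a positively oriented basis $\left[\begin{smallmatrix}U_\xi\\Y_\xi\end{smallmatrix}\right]$ and put
\[
\cU_\xi=\{K\in\RR^{m\times q}\mid\det(U_\xi+KY_\xi)>0\}.
\]
This set does not depend on the basis, and $\cU=\{(\xi,K)\mid K\in\cU_\xi\}$ is open in $X\times\RR^{m\times q}$. Each $\cU_\xi$ is nonempty and path connected. Indeed, for $\xi=\xi_\infty$ it is the whole space. For other $\xi$ we have $j=\rank Y_\xi\ge1$, and by Lemma~\ref{lem:linalg} it is the preimage of one component of $GL_j(\RR)$ under an affine surjection.

Subdivide $X$ until each closed edge $e$ has a matrix $K_e$ that lies in $\cU_\xi$ for all $\xi\in e$. Choose $K_v\in\cU_v$ at each vertex $v$. When $v$ is an end of $e$, join $K_v$ to $K_e$ by a path in $\cU_v$. By compactness this path lies in $\cU_\xi$ for all $\xi$ near $v$. Traverse it on a short initial piece of $e$, and keep the value $K_e$ on the middle of $e$. This defines a continuous map $X\to\RR^{m\times q}$ whose graph lies in $\cU$.

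Formula \eqref{eq:T}, with $U_\xi,Y_\xi$ in place of $U,Y$, defines a continuous real matrix function $T_\xi$ on $X$. We have $T(s)=T_\xi$ whenever $\nu(s)$ is the complexification of $\xi$. Moreover $T_\xi$ determines $\xi$, because
\[
\begin{bmatrix}I-FT_\xi\\T_\xi\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}I_r\otimes U_\xi\\I_r\otimes Y_\xi\end{bmatrix}
\]
have the same column space. By the Stone--Weierstrass theorem, the map constructed above is a uniform limit of matrices whose entries are real polynomials in the entries of $T_\xi$. A sufficiently close approximation still has its graph in $\cU$. Substituting $T(s)$ for $T_\xi$ in it gives $Q_0$.
\end{proof}

The remaining unstable zeros will be removed by a scalar correction.

\begin{lemma}\label{lem:scalar}
There is a finite set $\Xi\subset\HH$, depending only on $\cR$, with the following property. Let $a,b\in\cH$ have no common zero in $\HH$, with $a\ne0$ and $b/a\in\RR(w)$. Suppose that every zero $\lambda\in\HH$ of $a$ satisfies $\lambda\notin\Xi$ and $w(\lambda)\notin\RR\cup\{\infty\}$. Then $a+cb$ has no zero in $\HH$ for some $c\in\cR$.
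\end{lemma}

\begin{proof}
Regard the elements of $\RR(w)$ as functions of the variable $w$. The set $W=w(\HH)$ is compact and symmetric, and elements of $\cR$ have no poles in $W$. Let $p$ be a pole of some nonconstant element of $\cR$, so that $p,p^*\notin W$. After a real M\"obius change of $w$, which does not affect the statement, we may assume $p\ne\infty$. Let $\cO$ be the ring of real rational functions of $w$ with no poles in $\sphere\setminus\{p,p^*\}$. It contains
\[
\pi_z=\frac{(w-z)(w-z^*)}{(w-p)(w-p^*)}\quad(z\in\CC),\qquad \pi_\infty=\frac1{(w-p)(w-p^*)},
\]
and its field of fractions is $\RR(w)$.

The integral closure $\tilde\cR$ of $\cR$ in $\RR(w)$ is the intersection of the valuation rings containing $\cR$. It thus consists of the functions that are finite wherever all elements of $\cR$ are finite, and so $\cO\subset\tilde\cR$. The integral closure of a finitely generated domain over a field is a finite module over that domain \cite[Ch.~13]{eis}. Clearing the denominators of module generators gives $\gamma_0\ne0$ with $\gamma_0\tilde\cR\subset\cR$. Multiplying $\gamma_0$ by a suitable element of $\cO$, we obtain
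\[
0\ne\gamma\in\cO,\qquad\gamma\cO\subset\cR .
\]
Set $\Xi=\{s\in\HH\mid\gamma(w(s))=0\}$.

Let $a,b$ be as in the statement. We may assume that $a$ has a zero in $\HH$, so that $\varphi=b/a\ne0$. The poles of $\varphi$ in $W$ are the images of the zeros of $a$ in $\HH$. They are therefore finite and nonreal, and $\gamma$ does not vanish at them. Let $\alpha$ be the product of the $\pi_z$ over those poles $z\in W$ that lie in the upper half-plane, with multiplicities. Then $\alpha\varphi$ has no poles in $W$ and does not vanish at the zeros of $\alpha$. At every $s\in\HH$, the vanishing orders of $a$ and of $\alpha\circ w$ both equal the pole order of $b/a$. Hence
\begin{equation}\label{eq:aalpha}
a/(\alpha\circ w)\ \text{has neither zeros nor poles in }\HH .
\end{equation}
A product $\delta$ of factors $\pi_z$ with $z\notin W$ cancels the remaining poles of $\varphi$ outside $\{p,p^*\}$. Thus $\beta=\gamma\delta\alpha\varphi$ is a nonzero element of $\cO$ that has no zero in common with $\alpha$.

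Taylor expansion at the zeros of $\beta$ in $\sphere\setminus\{p,p^*\}$ identifies $\cO/\beta\cO$ with a finite product of algebras. There is a factor $\RR[t]/(t^j)$ for each zero of order $j$ in $\RR\cup\{\infty\}$, and a factor $\CC[t]/(t^j)$ for each conjugate pair of zeros of order $j$. The constant term of $\alpha$ is nonzero in every factor. It is positive in the real factors, by the form of $\pi_z$. Hence the class $[\alpha]$ equals $\exp[\eta]$ for some $\eta\in\cO$.

Let $\iota$ be an $\RR$-linear right inverse of the quotient map $\cO\to\cO/\beta\cO$, and put
\[
E_k=\sum_{j=0}^k\frac{\eta^j}{j!},\qquad f_k=E_k+\iota([\alpha-E_k]).
\]
Then $[f_k]=[\alpha]$. Since $[\alpha-E_k]\to0$ in a finite-dimensional space, $f_k\to e^\eta$ uniformly on $W$. Fix $k$ so large that $f_k$ has no zero in $W$, and write $f_k=\alpha+c'\beta$ with $c'\in\cO$. Then $c=\gamma\delta c'$ belongs to $\cR$, and $1+c\varphi=f_k/\alpha$. By \eqref{eq:aalpha}, the function $a+cb=a\,(f_k/\alpha)\circ w$ has no zero in $\HH$.
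\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
i) Take $Q_0$ from Lemma~\ref{lem:sign} and $\Xi$ from Lemma~\ref{lem:scalar}. For a constant real matrix $K$ put $Q_1=Q_0+K$ and $M=U+Q_1Y$. We claim that $K$ can be chosen so that
\begin{enumerate}
\item[(a)] $M(s)$ is invertible if $s\in\HH$ and $\nu(s)$ is real;
\item[(b)] $M(s)$ is invertible if $s\in\Xi$;
\item[(c)] $\dim\ker M(s)\le1$ for all $s\in\HH$.
\end{enumerate}
By compactness, (a) holds for all small $K$. For the other two conditions allow $K$ to be complex, and apply Lemma~\ref{lem:linalg} with $U_0=(U+Q_0Y)(s)$ and $Y_0=Y(s)$. The lemma applies at all $s\in\sphere$ outside a finite set disjoint from $\HH$. At each such $s$, the $K$ with $\det M(s)=0$ form a proper algebraic set, and those with $\dim\ker M(s)\ge2$ form a set that is empty or of complex codimension four. As $s$ has complex dimension one, the matrices violating (b) or (c) lie in a proper algebraic subset of $\CC^{m\times q}$. Such a set contains no open subset of $\RR^{m\times q}$, which proves the claim.

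Put $a=\det M$. By (a), $a(\infty)\ne0$, so $a$ has finitely many zeros. Let $\lambda\in\HH$ be one of them. By (c), $\adj M(\lambda)\ne0$. Its columns lie in $\ker M(\lambda)$, on which $Y(\lambda)$ is injective because $\Psi(\lambda)$ has rank $m$. Hence $Y\adj M$ is nonzero at each such $\lambda$, and there are $v_1\in\RR^m$ and $v_2\in\RR^q$ for which
\[
b=v_2^TY(\adj M)v_1
\]
vanishes at none of them. Moreover $b/a=v_2^TG(I+Q_1G)^{-1}v_1\in\RR(w)$. By (a), (b) and \eqref{eq:real}, Lemma~\ref{lem:scalar} applies and yields $c\in\cR$. The matrix $Q=Q_1+c\,v_1v_2^T\in\cR^{m\times q}$ satisfies \eqref{eq:unit}, since
\[
\det(U+QY)=\det(M+c\,v_1v_2^TY)=a+cb .
\]

Each entry of $Q$ is a polynomial in the entries of $T$. Therefore $Q$ is realized by series and parallel connections of constant gains and of some number $k\ge0$ of copies of $(A_F,I_r\otimes B,I_r\otimes C)$. The state matrix of this realization is block triangular with diagonal blocks $A_F$, so it is Hurwitz. Connecting it in feedback with one more copy of $\sys$ gives a Hurwitz closed loop. This closed loop consists of $kr+1$ copies of $\sys$, and the input of each copy is a constant linear function of the outputs of all copies. By Lemma~\ref{lem:reduce}, $kr+1\in\Lambda(\sys)$. As $r\in\Lambda(\sys)$, the gcd is one.

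ii) Suppose that $A_F$ is Hurwitz for an odd $r$. For any real basis $\left[\begin{smallmatrix}U_\xi\\Y_\xi\end{smallmatrix}\right]$ of $\xi\in X$, the number
\[
\det\bigl(I_r\otimes U_\xi+F(I_r\otimes Y_\xi)\bigr)
\]
is real and nonzero. A change of basis $J$ multiplies it by $(\det J)^r$. Its sign therefore defines a continuous orientation, contrary to the hypothesis. So all elements of $\Lambda(\sys)$ are even.

Now regard two uncoupled copies of $\sys$ as one system $\sys_2$. By Lemma~\ref{lem:reduce},
\[
\Lambda(\sys_2)=\{r\mid2r\in\Lambda(\sys)\}\ne\emptyset .
\]
Up to a fixed permutation of coordinates, the real subspaces associated with $\sys_2$ are $\xi\oplus\xi$ with $\xi\in X$. Using the same basis of $\xi$ in both summands gives an orientation that is independent of that basis and continuous in $\xi$. Thus $\sys_2$ is orientable. By i), $\gcd\Lambda(\sys_2)=1$, and hence $\gcd\Lambda(\sys)=2$.
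\end{proof}

\begin{remark}
For a SISO system, $X$ is the subset of the real projective line formed by the values in $\RR\cup\{\infty\}$ that $G$ takes on $\HH$. The system is orientable exactly when this subset is proper, which for a minimal system means that a real gain stabilizes it. This agrees with the criterion for even $N$ in \cite[Theorem~3]{xs}.

For general $m$ and $q$, suppose that $G(s_1)=G(s_2)$ is finite for some $0\le s_1<s_2\le\infty$, and that $\det U$ changes sign between these points. Then $\Psi(s)$, $s_1\le s\le s_2$, carries a basis around a loop in $X$ and returns it with the opposite orientation. So $\sys$ is not orientable. The case $G(s_1)=G(s_2)=0$ is a violation of the parity-interlacing property of \cite{ybl}.
\end{remark}

\section{Single-input systems}\label{sec:single}

We now show that size sets obey no further law. The system we construct is a cascade of three copies of a SISO system whose synchronization region is concentrated near prescribed points.

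\subsection{Synchronization regions}

Let $h\ne0$ be a strictly proper real transfer function with minimal realization $(A_h,b_h,c_h)$. Its \emph{synchronization region} for unit gain, in the sense of \cite{xs}, is
\[
\cS(h)=\{k\in\CC\mid A_h-kb_hc_h\text{ is Hurwitz}\}.
\]
Put $\rho=-1/h$. The eigenvalues of $A_h-kb_hc_h$ are the solutions of $\rho(s)=k$, and $\rho(\infty)=\infty$. Hence
\begin{equation}\label{eq:region}
\cS(h)=\sphere\setminus\rho(\HH).
\end{equation}
We shape $\rho(\HH)$ by attaching one conjugate pair of discs at a time.

\begin{lemma}\label{lem:glue}
Let $D_0=\{|z|>R\}\cup\{\infty\}$ with $R>0$. Let $D_1,\dots,D_\ell\subset\CC$ be open discs or half-planes such that $D_j$ meets $D_0\cup\dots\cup D_{j-1}$ for each $j\ge1$, and put $O=\bigcup_{j=0}^\ell(D_j\cup D_j^*)$. For every compact $E\subset O$ there is a real rational function $\rho$ of degree at most $2\ell+2$ with
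\[
\rho(\infty)=\infty,\qquad E\subset\rho(\CC_{>0}),\qquad\rho(\HH)\subset O .
\]
\end{lemma}

\begin{proof}
We use the following consequence of Hurwitz's theorem. If meromorphic functions $f_\epsilon$ on a domain converge to a nonconstant $f$, locally uniformly in the spherical metric, then each compact subset of the image of $f$ lies in the image of $f_\epsilon$ for all small $\epsilon$.

For $\ell=0$, choose $R'>R$ such that $|z|>R'$ on $E$, and put
\[
\rho_\epsilon(s)=R'\,\frac{s+1}{s-1}\,(1+\epsilon s),\qquad\epsilon>0.
\]
Then $|\rho_\epsilon|\ge R'$ on $\HH$. The limit as $\epsilon\to0$ maps $\CC_{>0}$ onto $\{|z|>R'\}\cup\{\infty\}$. So any small $\epsilon$ works.

For $\ell\ge1$, let $O'$ be the union corresponding to $D_0,\dots,D_{\ell-1}$. Choose compact sets $E'\subset O'$ and $E''\subset D_\ell$ that have a point in common and satisfy $E\subset E'\cup E''\cup(E'')^*$. Let $\rho$ be given by the induction hypothesis for $E'$ and $O'$. Let $\Delta\subset D_\ell$ be a closed bounded disc whose interior contains $E''$. If $\Delta\subset\rho(\CC_{>0})$, then $\rho$ already has the required properties.

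Otherwise $\Delta$ meets both $\rho(\CC_{>0})$ and its complement, so it contains a boundary point of $\rho(\CC_{>0})$. That point lies on the connected curve $\rho(i\RR\cup\{\infty\})$, which passes through $\infty$. Enlarge $\Delta$ slightly, within $D_\ell$, so that $\rho(0)\notin\partial\Delta$. Then $z_0=\rho(i\omega)$ lies on $\partial\Delta$ for some real $\omega\ne0$. Let $z_0+\kappa$ be the diametrically opposite point, so that $t\mapsto z_0+\kappa/(1+t)$ maps $\HH$ onto $\Delta$. Define the real rational function
\[
\rho_\epsilon(s)=\rho(s)+\frac{\kappa\epsilon}{s-i\omega+\epsilon}+\frac{\kappa^*\epsilon}{s+i\omega+\epsilon}.
\]
It has degree at most $2\ell+2$ and a pole at $\infty$. As $\epsilon\to0$ we have, locally uniformly on $\CC_{>0}$,
\[
\rho_\epsilon(s)\to\rho(s),\qquad\rho_\epsilon(i\omega+\epsilon t)\to z_0+\frac{\kappa}{1+t}.
\]
So for small $\epsilon$ the symmetric set $\rho_\epsilon(\CC_{>0})$ contains $E'$ and $E''$, and hence $E$.

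It remains to locate $\rho_\epsilon(\HH)$. For $s\in\HH$ with $|s-i\omega|\le\sqrt\epsilon$, the distance from $\rho_\epsilon(s)$ to $\Delta$ tends to zero uniformly. The same holds near $-i\omega$ with $\Delta^*$. On the rest of $\HH$, the two added terms have total modulus at most $2|\kappa|\sqrt\epsilon$. Since $\rho(\HH)\cup\Delta\cup\Delta^*$ is a compact subset of $O$, we get $\rho_\epsilon(\HH)\subset O$ for small $\epsilon$.
\end{proof}

By \eqref{eq:region}, a synchronization region is symmetric and has connected complement in $\sphere$. Up to approximation, these are the only constraints on its shape.

\begin{theorem}\label{thm:regions}
Let $Z\subset\CC$ be compact and symmetric, with connected complement, and let $\Omega\subset\CC$ be an open neighborhood of $Z$. There is a strictly proper real transfer function $h\ne0$ with
\[
Z\subset\cS(h)\subset\Omega .
\]
If $Z$ consists of $t\ge1$ real points, or of $t\ge1$ nonreal conjugate pairs on the unit circle, then $h$ can be chosen of order at most $2t+6$, whatever $\Omega$ is.
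\end{theorem}

\begin{proof}
The set $E=\sphere\setminus\Omega$ is compact and lies in the connected open set $\sphere\setminus Z$. Cover it by a set $D_0$ and finitely many discs, all disjoint from $Z$. After adding finitely many discs disjoint from $Z$, the union is connected, and the discs can be ordered as in Lemma~\ref{lem:glue}. The lemma and \eqref{eq:region} give the first assertion.

In the two special cases we obtain $O=\sphere\setminus Z$ with $\ell=t+2$. If $Z\subset\RR$, take $R>\max_{z\in Z}|z|$. Use the upper half-plane, followed by the $t+1$ discs whose diameters join consecutive points of $Z\cup\{\pm2R\}$. If $Z$ lies on the unit circle, take $R=1$. Up to conjugation, $Z$ divides the circle into $t+1$ open arcs. For each of them use the half-plane that meets the circle in exactly that arc, and finish with the unit disc.
\end{proof}

\subsection{Systems with two outputs}\label{sec:realize}

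Let $m=1$, $q=2$ and $G=(G_1,G_2)^T$. A gain $F\in\RR^{r\times2r}$ amounts to two matrices $F_1,F_2\in\RR^{r\times r}$, one for each output, and
\begin{equation}\label{eq:char}
\det(sI-A_F)=\det(sI-A)^r\,\det(I_r+G_1F_1+G_2F_2).
\end{equation}
We need to know which polynomials arise when the order is three. This is close to the classical problem of determinantal representations of plane curves \cite{beauville}. We give a direct proof over $\RR$ by the method of \cite{wang,rsw}. For spaces of polynomials, $VV'$ denotes the span of all products of an element of $V$ and an element of $V'$, and $V^r$ is defined accordingly.

\begin{lemma}\label{lem:det}
Let $d,n_1,n_2$ be real polynomials without a common root, with $d$ monic of degree three and $\deg n_i\le2$. Put $V=\Span\{d,n_1,n_2\}$ and suppose $\dim V^3\le9$. Let $f\in V^r$ be monic of degree $3r$. If $r=2$, assume that $f$ has a real root. Then
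\[
f=\det(dI_r+n_1F_1+n_2F_2)\qquad\text{for some }F_1,F_2\in\RR^{r\times r}.
\]
\end{lemma}

\begin{proof}
Write $f=\hat f(d,n_1,n_2)$ with a real ternary form $\hat f$ of degree $r$. Ternary cubic forms span a space of dimension ten, so a nonzero real cubic form $\psi$ satisfies $\psi(d,n_1,n_2)=0$. It is enough to find an $r\times r$ matrix $\Theta$ of real linear forms with $\det\Theta\equiv\hat f$ modulo $\psi$. Indeed, substitution then gives $f=\det(dL_0+n_1L_1+n_2L_2)$. Comparing leading coefficients gives $\det L_0=1$, and we take $F_i=L_0^{-1}L_i$.

The case $r=1$ is trivial. If $r=2$, then $\hat f$ vanishes at a real projective point. If that point is given by the linear equations $l_1=l_2=0$, then $\hat f=l_1l_4-l_2l_3$ for some real linear forms $l_3,l_4$.

Let $r\ge3$. Choose real coordinates $x,y,z$ in which the coefficient of $y^3$ in $\psi$ is nonzero. Define
\[
\Theta_3=\begin{bmatrix}0&z&-y\\-z&0&x\\y&-x&0\end{bmatrix},\qquad
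\Theta_{j+1}=\begin{bmatrix}\Theta_j&-z\,\mathbf e_j\\0&x\end{bmatrix},
\]
where $\mathbf e_j$ is the last unit vector of $\RR^j$. Then $\Theta_r\xi=0$ and $\eta\Theta_r=0$ for
\[
\xi=(x,y,z,0,\dots,0)^T,\qquad\eta=(x^{r-2},\,x^{r-3}y,\,x^{r-3}z,\,\dots,\,z^{r-2}),
\]
where $\eta_j=x^{r-j}z^{j-2}$ for $j\ge3$. The $(1,1)$ cofactor of $\Theta_r$ is $x^{r-1}=\xi_1\eta_1$. Hence $\Theta_r$ has rank $r-1$ and $\adj\Theta_r=\xi\eta$.

The derivative of $\det$ at $\Theta_r$ is therefore $\Delta\mapsto\eta\Delta\xi$, where $\Delta$ ranges over matrices of linear forms. Its image contains every quadratic monomial times every entry of $\eta$. It thus contains all monomials of degree $r$ that have degree at most two in $y$, and these span the forms of degree $r$ modulo $\psi$. So the map $\Theta\mapsto\det\Theta\bmod\psi$ is a submersion at $\Theta_r$, where its value is zero. Its image contains a neighborhood of zero. Scaling one row of $\Theta$ shows that the map is onto.
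\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(Necessity) This follows from Lemma~\ref{lem:reduce} and Theorem~\ref{thm:parity}.

(Sufficiency) Let $h=n_h/d_h$ be nonzero, strictly proper and in lowest terms, with $d_h$ monic. Let $\sys_h$ be the cascade of three minimal realizations of $h$, with outputs chosen so that
\[
G=(h^2,\,-h^3)^T .
\]
This system is minimal, since $h^3$ has order $3\deg d_h$. Given $F_1,F_2\in\RR^{r\times r}$, let $k_1,\dots,k_{3r}$ be the roots of $\det(z^3I_r+zF_1+F_2)$. Substituting $z=-1/h$ and using \eqref{eq:char}, we find
\[
\det(sI-A_F)=d_h^{3r}\prod_{j=1}^{3r}(1+k_jh)=\prod_{j=1}^{3r}(d_h+k_jn_h).
\]
So $A_F$ is Hurwitz if and only if every $k_j$ lies in $\cS(h)$.

For $V=\Span\{z^3,z,1\}$, the space $V^r$ is spanned by the monomials $z^j$ with $0\le j\le3r$ and $j\ne3r-1$. In particular $\dim V^3=9$. Consider the condition
\begin{equation}\label{eq:zerosum}
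\text{some real polynomial of degree $3r$ has all roots in $\cS(h)$ and root sum $0$.}
\end{equation}
It is necessary for $r\in\Lambda(\sys_h)$. By Lemma~\ref{lem:det} it is also sufficient, provided that $r\ne2$ or the polynomial has a real root. The choice $h=1/s$ has $\cS(h)=\CC_{>0}$ and so realizes the empty set.

Now let $\Lambda$ be $\Lambda_0$ or $2\Lambda_0$, where $\Lambda_0$ is a semigroup with gcd one and generators $a_1,\dots,a_g$. Fix $L\ge1$ such that $\Lambda_0$ contains all integers greater than $L$, and put
\[
Z_0=\{-1,\ 3a_1-1,\ \dots,\ 3a_g-1\}.
\]
We use two facts, in which repetitions are allowed.
\begin{enumerate}
\item[(A)] If $r\in\Lambda_0$, then some $3r$ elements of $Z_0$ have sum zero.
\item[(B)] If $3r$ complex numbers, each at distance less than $1/L$ from $Z_0$, have sum zero, then $r\in\Lambda_0$.
\end{enumerate}
For (A), write $r$ as a sum of $j\le r$ generators, and take the corresponding $j$ points $3a_i-1$ together with $3r-j$ copies of $-1$. For (B) we may assume $r\le L$. Replace each number by a nearest point of $Z_0$. The new sum is $3a-3r$ for some $a\in\Lambda_0\cup\{0\}$, and its modulus is less than $3r/L\le3$. Hence $r=a$.

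If $\Lambda=\Lambda_0$, apply Theorem~\ref{thm:regions} with $Z=Z_0$ and $\Omega=\{k\mid\dist(k,Z_0)<1/L\}$. By (B), $\Lambda(\sys_h)\subset\Lambda_0$. By (A), every $r\in\Lambda_0$ satisfies \eqref{eq:zerosum} with a polynomial whose roots are real. Hence $\Lambda(\sys_h)=\Lambda_0$.

If $\Lambda=2\Lambda_0$, put $\tau=3\max_ia_i$ and apply Theorem~\ref{thm:regions} with
\[
Z=\{k\mid|k|=1,\ \tau\operatorname{Re}k\in Z_0\},\qquad
\Omega=\{k\notin\RR\mid\dist(\tau\operatorname{Re}k,Z_0)<1/L\}.
\]
The set $Z$ consists of $g+1$ nonreal conjugate pairs. If \eqref{eq:zerosum} holds, the roots form conjugate pairs, so $r=2r'$. The real parts of the $3r'$ roots in the upper half-plane sum to zero, and (B) gives $r'\in\Lambda_0$. Conversely, (A) gives \eqref{eq:zerosum} for all $r\in2\Lambda_0$. If $1\notin\Lambda_0$, all these $r$ are at least $4$, so $\Lambda(\sys_h)=2\Lambda_0$.

If $1\in\Lambda_0$, then $2\Lambda_0$ is the set of all positive even integers. In this case we use a minimal realization of $(h,0)^T$ in place of $\sys_h$. Its matrix $A_F$ is Hurwitz exactly when the spectrum of $F_1$ lies in $\cS(h)$. Since $\cS(h)$ is nonempty, symmetric and disjoint from $\RR$, this is possible exactly for even $r$.

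In each case $h$ has order at most $2(g+1)+6$, so the system has order at most $6g+24$.
\end{proof}

\subsection{Third order systems and examples}

For a minimal system of order at most two, the size set is empty or contains all positive integers. Indeed, if $B$ or $C$ has rank $n$, the system is output-feedback stabilizable. Otherwise it is equivalent to a second order SISO system, and \cite[Proposition~2]{xs} applies. Order three already produces infinitely many size sets, through explicit formulas.

\begin{proposition}\label{prop:third}
Let $a<b\le a+1$ be real numbers and $\theta=\pi(b-a)/3$. Define
\[
n_1=s^2-2s\cos\theta+1,\qquad n_2=\frac{\sin(\theta+\pi a)-s\sin\pi a}{\sin\theta},\qquad d=sn_1+n_2 .
\]
A minimal realization $\sys$ of $(n_1,n_2)^T/d$ has order three, and
\[
\Lambda(\sys)=\{r\ge1\mid\text{the open interval }(ra,rb)\text{ contains an integer}\}.
\]
\end{proposition}

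\begin{proof}
Put $\zeta=e^{i\theta}$. Then $n_1(\zeta)=0$ and $n_2(\zeta)=e^{-i\pi a}$, so $n_1$ and $n_2$ are coprime and the order is three. Let $\Pi_j$ be the space of real polynomials of degree at most $j$. We have $V:=\Span\{d,n_1,n_2\}=n_1\Pi_1+\RR n_2$. The elements of $n_2\Pi_1$ take every complex value at $\zeta$, so $\Pi_1V=n_1\Pi_2+n_2\Pi_1=\Pi_4$. By induction, $\Pi_1V^{r-1}=\Pi_{3r-2}$. Hence $V^r$ contains $n_1\Pi_{3r-2}+\RR n_2^r$, which gives
\[
V^r=\{f\in\Pi_{3r}\mid f(\zeta)\in e^{-i\pi ra}\RR\},\qquad\dim V^r=3r .
\]

A monic real Hurwitz polynomial of degree $3r$ is a product of linear and quadratic factors with positive coefficients. Their values at $\zeta$ have arguments in $(0,\theta)$ and $(0,2\theta)$ respectively. So the product has an argument $\vartheta\in(0,3r\theta)$. It belongs to $V^r$ exactly when $\vartheta=\pi(k-ra)$ for an integer $k$, and then $ra<k<rb$. By \eqref{eq:char}, the stated condition is necessary.

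Conversely, let $ra<k<rb$. Choose $t>0$ with $3r\arg(\zeta+t)=\pi(k-ra)$. Then $(s+t)^{3r}$ lies in $V^r$ and has a real root. By Lemma~\ref{lem:det} and \eqref{eq:char}, it is the characteristic polynomial of some $A_F$.
\end{proof}

Semigroups defined by an interval in this way are known as proportionally modular \cite{rgs}. They include every semigroup with two coprime generators $a_1,a_2\ge2$. To see this, choose integers with $k_2a_1-k_1a_2=1$. The integer pairs $(r,k)$ with $r\ge1$ and $k_1/a_1\le k/r\le k_2/a_2$ are the nonzero combinations of $(a_1,k_1)$ and $(a_2,k_2)$ with nonnegative integer coefficients. Only finitely many $r$ are missed, so a slightly larger open interval gives the same semigroup.

\begin{example}
Take $(a,b)=(2/7,3/7)$. The interval $(2r/7,3r/7)$ contains an integer unless $r\in\{1,2,4,7\}$. So $N$ copies of this system are synchronizable exactly when
\[
N\in\{4,6,7\}\quad\text{or}\quad N\ge9 .
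\]
A group of seven can be synchronized, but after an eighth system joins, no choice of gains succeeds. With a common gain no size works at all, because by \cite[Lemma~1]{xs} success for any size would imply success for $N=3$.
\end{example}

\begin{example}
Take $(a,b)=(0,1/L)$ for an integer $L\ge1$. The collection is synchronizable exactly when $N\ge L+2$. Hence the smallest synchronizable size cannot be bounded in terms of $n$, $m$ and $q$.
\end{example}

\section{Conclusions}\label{sec:concl}

For identical LTI systems under static diffusive coupling with unconstrained matrix weights, we have characterized the sets of network sizes that admit synchronization. Apart from the empty set, the values of $N-1$ form exactly the semigroups with gcd one or two, and orientability determines the gcd. Parity is thus the only arithmetic obstruction that persists for large networks. For small networks, every pattern compatible with addition and with this constraint appears already with one input and two outputs.

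We have not given a test for the size set to be nonempty, and the proof of Theorem~\ref{thm:parity} does not estimate the size from which its conclusion holds. We do not know whether the order in Theorem~\ref{thm:main} must grow with the number of generators. The corresponding classification for symmetric couplings, $K_{ij}=K_{ji}$, is also open.

\end{document}
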